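\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,latexsym,cite}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ds}{\displaystyle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\proofbox\medskip}

\begin{document}

\title{\bf A Short Proof for the Optimal Control of the Double Integrator with Minimum Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\noindent\sf We consider the double integrator on the unit time interval, with both boundary states specified and no bounds on the control. Kaya used the maximum principle and an analysis of singular arcs to find the control that minimizes the energy plus a positive multiple of the total variation. We prove his theorem, with misprints corrected, from one elementary identity, obtained by pairing the times $t$ and $1-t$. The identity yields the feasibility, optimality and uniqueness of the control, for all boundary data and against all competitors of bounded variation. Kaya's asymptotic control, which switches once at the midpoint, and his ratio $2/3$ follow by taking a limit in an explicit formula. The same pairing shows that this control minimizes the total variation alone, uniquely apart from its value at the switching time.}
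\end{abstract}

\section{Introduction}

The double integrator $\ddot y=u$ describes a unit mass driven along a line by a force $u$. Steering it between two given states with the least energy is a standard first exercise in optimal control, and the answer is a force that is affine in time. If changes in the force are also costly, it is natural to add the total variation of $u$ to the objective. Numerical methods for costs of this kind are developed in \cite{TeoJen1991,LoxLinTeo2013}.

For the double integrator, Kaya \cite[Theorem~1]{Kaya2020} found the solution explicitly: the optimal control is constant, then affine, then constant, and its junction times are determined by a cubic equation. His proof takes $u$ to be absolutely continuous, makes it a third state variable, and applies the maximum principle with $\dot u$ as the control. It then identifies the singular arc, bounds the number of junctions, integrates the state equations arc by arc, and reduces the terminal conditions to the cubic. He also obtained the asymptotic control as the weight of the total variation tends to infinity \cite[Theorem~2]{Kaya2020}. We know of no other published proof of these theorems.

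The closest ideas outside control theory come from the denoising model of Rudin, Osher and Fatemi \cite{RudOshFat1992}. There, a candidate is certified by showing that its residual is a subgradient of the penalty. In one dimension this is usually done by bounding a primitive of the residual and using integration by parts, or the dual description of total variation; see Overgaard \cite[Lemma~1 and Theorem~3]{Overgaard2017}. It is also known that such penalties act by truncation. See \cite{Cristoferi2016} for the total variation with monotone piecewise-constant data and, in finite dimensions, \cite{LinBal2024} for the maximum norm and \cite{SheHuSun2026} for the range.

In the present note we take the formula for the control from Kaya and verify it by the standard convexity argument. Our contribution is the way the verification is done. The control is a truncated line, and the two pieces cut off the line are congruent triangles. Pairing them gives one identity, \eqref{key} below, from which both the terminal conditions and the subgradient inequality can be read. The proof needs no maximum principle, adjoint variable, analysis of junctions, duality theorem or existence theorem. Competing controls are never differentiated, so they are allowed to jump.

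Section~\ref{sec:energy} writes the boundary conditions as two moment equations and recalls the minimum-energy control. Section~\ref{sec:tv} states and proves the two theorems. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Feasible Controls and Minimum Energy}
\label{sec:energy}

Fix real numbers $s_0,s_f,v_0,v_f$. A square-integrable function $u:[0,1]\to\mathbb R$ is a {\em feasible control} if the solution of
\begin{equation} \label{ode}
\dot x_1=x_2\,,\quad \dot x_2=u\,,\quad x_1(0)=s_0\,,\quad x_2(0)=v_0
\end{equation}
satisfies $x_1(1)=s_f$ and $x_2(1)=v_f$. Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and let
\[
m:=v_f-v_0\,,\qquad d:=v_f+v_0+2\,(s_0-s_f)\,,\qquad p(t):=2t-1\,.
\]
Note that $\ip{1}{p}=0$ and $\|p\|^2=1/3$. Since $x_2(1)=v_0+\int_0^1u(t)\,dt$ and $x_1(1)=s_0+v_0+\int_0^1(1-t)\,u(t)\,dt$, a control $u$ is feasible if and only if
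\begin{equation} \label{moments}
\ip{u}{1}=m\quad\mbox{and}\quad\ip{u}{p}=d\,.
\end{equation}
In particular, {\em the difference of two feasible controls is orthogonal to every affine function}.

The affine control $u_0:=m+3d\,p$ satisfies \eqref{moments}. Hence $\|u\|^2=\|u_0\|^2+\|u-u_0\|^2$ for every feasible $u$, and $u_0$ is the minimum-energy control.

\section{Minimization of Energy and Total Variation}
\label{sec:tv}

\subsection{The Problem}

The total variation $\tv(u)$ is the supremum of $\sum_{i=1}^N|u(\tau_i)-u(\tau_{i-1})|$ over all partitions $0=\tau_0<\dots<\tau_N=1$. Directly from this definition,
\begin{equation} \label{increment}
|u(1-t)-u(t)|\le\tv(u)\quad\mbox{for all } t\in[0,1]\,,
\end{equation}
and $\tv(u)=|u(1)-u(0)|$ if $u$ is monotone. For instance, $\tv(u_0)=6\,|d|$.

Let $\cal U$ be the set of feasible controls with finite total variation. For a weight $\alpha>0$, we consider
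\[
\mbox{(Ptv)}\qquad \min_{u\in\cal U}\ \ J(u):=\frac12\,\|u\|^2+\alpha\tv(u)\,.
\]
The problem solved in \cite{Kaya2020} is the restriction of (Ptv) to absolutely continuous controls.

\subsection{Solution}

Consider the cubic equation
\begin{equation} \label{cubic}
4\,t^3-3\left(2+\frac{|d|}{\alpha}\right)t^2+1=0\,,\qquad\mbox{that is,}\qquad g(t):=\frac1{t^2}+4\,t-6=\frac{3\,|d|}{\alpha}\,.
\end{equation}
On $(0,1/2]$ we have $g'(t)=4-2/t^3<0$, and $g$ decreases from $+\infty$ to $g(1/2)=0$. So \eqref{cubic} has exactly one root $t_1\in(0,1/2]$, and $t_1<1/2$ unless $d=0$. With the convention $\sgn(0)=0$, set
\begin{equation} \label{parameters}
t_2:=1-t_1\,,\quad \lambda:=\sgn(d)\,\frac{2\,\alpha}{t_1^2}\,,\quad
\bar u_1:=m-\frac\lambda2\,(1-2t_1)\,,\quad \bar u_3:=m+\frac\lambda2\,(1-2t_1)\,.
\end{equation}

\begin{theorem}[Solution of Problem (Ptv)] \label{thm:solution}
For any boundary data and any $\alpha>0$, the control
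\begin{equation} \label{control}
u_\alpha(t):=\left\{\begin{array}{ll}
\bar u_1\,, &\ \mbox{if\ \ } 0\le t<t_1\,,\\[1mm]
\bar u_1+\lambda\,(t-t_1)\,, &\ \mbox{if\ \ } t_1\le t<t_2\,,\\[1mm]
\bar u_3\,, &\ \mbox{if\ \ } t_2\le t\le1\,,
\end{array}\right.
\end{equation}
is feasible, and
\begin{equation} \label{growth}
J(u)\ge J(u_\alpha)+\frac12\,\|u-u_\alpha\|^2\quad\mbox{for every } u\in{\cal U}\,.
\end{equation}
Thus $u_\alpha$ is the unique solution of Problem~{\rm(Ptv)} up to equality almost everywhere, and the unique minimizer among absolutely continuous feasible controls. Its total variation is
\begin{equation} \label{tv}
\tv(u_\alpha)=\frac{2\,\alpha}{t_1^2}\,(1-2t_1)\,,
\end{equation}
and, with $z_+:=\max\{z,0\}$, its state variables are
\begin{align}
x_1(t)&=s_0+v_0\,t+\frac{\bar u_1}{2}\,t^2+\frac\lambda6\left[(t-t_1)_+^3-(t-t_2)_+^3\right], \label{x1}\\
x_2(t)&=v_0+\bar u_1\,t+\frac\lambda2\left[(t-t_1)_+^2-(t-t_2)_+^2\right]. \label{x2}
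\end{align}
\end{theorem}

\begin{proof}
Let $\ell:=m+\lambda\,p/2$ be the line that extends the middle piece of $u_\alpha$, and let $r:=\ell-u_\alpha$. Then $r=0$ on $[t_1,t_2]$, and $r(1-t)=-r(t)=\lambda\,(t_1-t)$ for $0\le t\le t_1$. Therefore, for every square-integrable $u$,
\begin{equation} \label{key}
\ip{r}{u}=\lambda\int_0^{t_1}(t_1-t)\,\big[u(1-t)-u(t)\big]\,dt\,.
\end{equation}

{\em Feasibility.} Taking $u=1$ in \eqref{key} gives $\ip{u_\alpha}{1}=\ip{\ell}{1}=m$. Taking $u=p$, and then using \eqref{cubic} and \eqref{parameters}, gives
\begin{equation} \label{second_moment}
\ip{u_\alpha}{p}=\frac\lambda6-\lambda\int_0^{t_1}(t_1-t)(2-4t)\,dt
=\frac\lambda6\,\big(1-6t_1^2+4t_1^3\big)=\frac{\lambda\,t_1^2}{2\,\alpha}\,|d|=d\,.
\end{equation}
So $u_\alpha$ satisfies \eqref{moments}.

{\em Optimality.} The weight $\lambda\,(t_1-t)$ in \eqref{key} has constant sign, and its integral is $\lambda\,t_1^2/2=\alpha\sgn(d)$. The bracket has absolute value at most $\tv(u)$, by \eqref{increment}. For $u=u_\alpha$, which is monotone, the bracket is the constant $\bar u_3-\bar u_1=\sgn(d)\tv(u_\alpha)$. Hence
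\[
\ip{r}{u}\le\alpha\tv(u)\quad\mbox{and}\quad\ip{r}{u_\alpha}=\alpha\tv(u_\alpha)\,,
\]
where both sides of the equality vanish if $d=0$. For $u\in\cal U$ it follows that
\[
J(u)-J(u_\alpha)\ \ge\ \frac12\,\|u\|^2-\frac12\,\|u_\alpha\|^2+\ip{r}{u-u_\alpha}
\ =\ \frac12\,\|u-u_\alpha\|^2+\ip{\ell}{u-u_\alpha}\,.
\]
The last term is zero, because $\ell$ is affine and both controls are feasible. This proves \eqref{growth}.

Finally, \eqref{tv} is the value of $|\bar u_3-\bar u_1|$, and \eqref{x1}--\eqref{x2} are obtained by integrating \eqref{ode} with the Lipschitz function $u_\alpha(t)=\bar u_1+\lambda\,[(t-t_1)_+-(t-t_2)_+]$.
\end{proof}

\begin{remark} \rm
The proof explains the parameters. For $d\ne0$, the formula for $\lambda$ says that each of the two triangles between the graphs of $\ell$ and $u_\alpha$ has area $\alpha$. The cubic is then the second moment condition in \eqref{moments}.
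\proofbox
\end{remark}

\begin{remark} \label{rem:misprints} \rm
Formulas \eqref{control} and \eqref{x1}--\eqref{x2} are (23) and (31)--(32) of the arXiv version of \cite{Kaya2020}, where $\lambda$ is called $\bar\lambda_1$. The statement printed there needs the following adjustments.
\begin{itemize}
\item[(a)] The sign of $\bar\lambda_1$ is given as $\sgn(\bar c)$, with $\bar c=|d|/\alpha$. It should be $\sgn(d)$, which is the sign selected in the proof given there.
\item[(b)] The total variation is given as $|v_0-v_f-4\alpha\sgn(\bar c)(1-2t_1)/t_1^2|$. It should be \eqref{tv}, as equations (30) and (34)--(36) of that paper also show.
\item[(c)] When $d=0$, the cubic has no root in the open interval $(0,1/2)$. This case is included here, with $t_1=1/2$ and $u_\alpha\equiv m$.
\end{itemize}
We also read the factor $1/2$ in the augmented problem (Paug) of \cite{Kaya2020} as multiplying $u^2$ only, as it does in Problem~(Ptv) and in the Hamiltonian of that paper.
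\proofbox
\end{remark}

\subsection{Asymptotic Solution}

Part (a) of the next theorem is \cite[Theorem~2]{Kaya2020}, with the mode of convergence specified. Part (b) confirms that the limit solves the problem of minimizing the total variation alone. The lower bound in (b) is classical. It is a special case of an inequality of Ostrowski \cite{Ostrowski1970}, and also of the estimate recalled in \cite[Theorem~1]{Sluchak2026}, for which step functions are extremal. We prove it by the same pairing as above.

\begin{theorem}[Minimum total variation] \label{thm:asymptotic}
For any boundary data, let
\[
u_\infty(t):=\left\{\begin{array}{ll}
m-2d=4\,(s_f-s_0)-v_f-3\,v_0\,, &\ \mbox{if\ \ } 0\le t<1/2\,,\\[1mm]
m+2d=3\,v_f+v_0-4\,(s_f-s_0)\,, &\ \mbox{if\ \ } 1/2\le t\le1\,.
\end{array}\right.
\]
\begin{itemize}
\item[\rm(a)] As $\alpha\to\infty$, $u_\alpha\to u_\infty$ at every $t\ne1/2$ and in $L^2(0,1)$. The control $u_\infty$ is feasible, and
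\[
\tv(u_\alpha)\to\tv(u_\infty)=4\,|d|=\frac23\,\tv(u_0)\,.
\]
\item[\rm(b)] Every $u\in\cal U$ satisfies $\tv(u)\ge4\,|d|$. If equality holds, then $u(t)=u_\infty(t)$ for all $t\ne1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $g(t_1)=3|d|/\alpha\to0$, both $t_1$ and $t_2$ tend to $1/2$. The factorization $1-6t_1^2+4t_1^3=(1-2t_1)(1+2t_1t_2)$ turns \eqref{second_moment} into
\[
\bar u_3-\bar u_1=\lambda\,(1-2t_1)=\frac{6\,d}{1+2\,t_1t_2}\ \longrightarrow\ 4\,d\,.
\]
As $\bar u_1+\bar u_3=2m$, this gives the pointwise limit and the limit of the total variation. The bound $|u_\alpha-m|\le3|d|$ then gives convergence in $L^2(0,1)$, so $u_\infty$ satisfies \eqref{moments}.

(b) By \eqref{moments} and \eqref{increment},
\[
|d|=\left|\int_0^{1/2}(1-2t)\,\big[u(1-t)-u(t)\big]\,dt\right|\le\frac14\,\tv(u)\,.
\]
Equality forces $|u(1-t)-u(t)|=\tv(u)$ for almost every $t\in(0,1/2)$. For any such $t$, this one increment uses up the whole variation, so $u$ is constant on $[0,t]$ and on $[1-t,1]$. Taking such $t$ arbitrarily close to $1/2$, we see that $u$ is constant on $[0,1/2)$ and on $(1/2,1]$. By \eqref{moments}, the two constants are $m-2d$ and $m+2d$.
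\end{proof}

\section{An Example}
\label{sec:example}

Take the data used in \cite{Kaya2020}, namely $s_0=s_f=v_f=0$ and $v_0=1$, so that $m=-1$ and $d=1$. The minimum-energy control $u_0(t)=6t-4$ has total variation $6$. The control $u_\infty$ jumps from $-3$ to $1$ and has total variation $4$.

For an intermediate case with exact values, let $\alpha=3/11$. Since $g(1/4)=11$, we get
\[
t_1=\frac14\,,\qquad\lambda=\frac{96}{11}\,,\qquad\bar u_1=-\frac{35}{11}\,,\qquad\bar u_3=\frac{13}{11}\,,\qquad\tv(u_\alpha)=\frac{48}{11}\,.
\]
The expression quoted in Remark~\ref{rem:misprints}(b) would give $85/11$, which exceeds even $\tv(u_0)$. So the correction made there is necessary.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have obtained Kaya's solution from the identity \eqref{key} and the expansion of a square. The only property of the total variation of a competitor used in Theorem~\ref{thm:solution} is \eqref{increment}. The theorem and its proof therefore remain valid if $\tv(u)$ is replaced by the smaller penalty $\sup u-\inf u$.

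The argument relies on the fact that affine functions are monotone and that their graphs are symmetric about the point above $t=1/2$. For longer chains of integrators, $\ell$ is replaced by a polynomial of higher degree, which need have neither property. We have not treated that case, or the general linear quadratic problem proposed in \cite{Kaya2020}. It would be interesting to know which of those problems admit an equally direct solution.

\end{document}
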